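# Exact limit laws for kernel regression with the best local bandwidth in presence of censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform-in-bandwidth laws of the logarithm bound the harm that a data-driven local bandwidth can do to an Inverse Probability of Censoring Weighted (I.P.C.W.) regression estimator. We determine how much good it can do. Let the bandwidth be chosen separately at each point, with knowledge of both the sample and the true regression function. We show that the normalised sup-norm error converges almost surely, and we identify the limit. It involves a convex minimisation over mixtures of dilations of the kernel, and a Gaussian persistence exponent which matters only when it exceeds the dimension. For the Epanechnikov kernel, and many other usual ones, this ideal choice gains nothing over a plug-in rule. For the uniform kernel it gains exactly enough to match the Epanechnikov kernel. For some smooth nonnegative kernels which are not unimodal, it recovers the regression function with no error at all.

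## 1. Introduction-Motivations

Let $\widehat m^\star_{n,h}$ be the I.P.C.W. kernel estimator of a regression function $m$ on a compact set $I\subset\mathbb R^d$, and let $\overline m_h$ be its usual centering. With notations recalled below, Maillot and Viallon [16] proved that, almost surely,

$$\lim_{n\to\infty}\ \sup_{x\in I}\ \sup_{h\in[h'_n,h''_n]}\Big\{\frac{nh^df(x)}{2\sigma^2(x)\log(1/h^d)}\Big\}^{1/2}\big|\widehat m^\star_{n,h}(x)-\overline m_h(x)\big|=\|K\|_2. \tag{1.1}$$

The uncensored theory is due to Einmahl and Mason [7, 8], Deheuvels and Mason [4], and Varron and Van Keilegom [21]. Such laws are designed for data-driven bandwidth functions $H_n(x)$. In the remark following their Theorem 4.1, Maillot and Viallon point out that (1.1) yields only an inequality when $H_n(\cdot)$ is irregular. This leaves open the possibility that a well-chosen irregular bandwidth avoids the peaks of the error. We therefore ask for the exact almost sure behaviour of

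$$\mathcal E_n(\mathcal H):=\inf_{H:I\to\mathcal H}\ \sup_{x\in I}\big|\widehat m^\star_{n,H(x)}(x)-m(x)\big|=\sup_{x\in I}\ \inf_{h\in\mathcal H}\big|\widehat m^\star_{n,h}(x)-m(x)\big|, \tag{1.2}$$

where $\mathcal H$ is an interval. This quantity bounds from below, sample by sample, the error of every selector with values in $\mathcal H$.

To our knowledge the question is new, even without censoring. For quadratic losses and a global bandwidth, Stone [19] and Härdle and Marron [14] showed that the best bandwidth in hindsight can be matched asymptotically. Local bandwidths are much more powerful. They can cancel the bias (Sain and Scott [17]), and in $L_1$ density estimation no selector competes with the best of them for all densities (Devroye and Lugosi [5]). In sup-norm, the exact constants of Korostelev [15], Donoho [6] and Gaïffas [12] are minimax, so they give no lower bound for a fixed $m$. The maxiset results of Bertin and Rivoirard [2] concern rates.

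A lower bound for (1.2) requires a point at which *all* bandwidths fail together. Our construction borrows two ideas from probability theory. One is the duality between high minima of a Gaussian process and measures of minimal energy (Adler, Moldavskaya and Samorodnitsky [1]). The other is the comparison of a persistence exponent with the dimension, which governs Brownian slow points (Davis [3], Greenwood and Perkins [13]).

Section 2 gathers the hypotheses and Section 3 states the limit laws. Section 4 evaluates them for particular kernels and derives an optimality theorem of Stone's type against all local bandwidths. The proofs are in Section 5.

## 2. Notations and hypotheses

Let $(Y_i,C_i,X_i)$, $i\ge1$, be independent copies of $(Y,C,X)\in\mathbb R\times\mathbb R\times\mathbb R^d$. We observe $X_i$, $Z_i=\min(Y_i,C_i)$ and $\delta_i=\mathbf 1\{Y_i\le C_i\}$. Let $F$ and $G$ be the distribution functions of $Y$ and $C$, let $G_n^\star$ be the Kaplan–Meier estimator of $G$, and let $f$ be the density of $X$. For a measurable function $\psi$, set

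$$m(x)=\mathbb E\{\psi(Y)\mid X=x\},\qquad \sigma^2(x)=\mathbb E\Big\{\frac{\psi^2(Y)}{1-G(Y)}\,\Big|\,X=x\Big\}-m^2(x),$$

$$\widehat m^\star_{n,h}(x)=\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)\frac{\delta_i\psi(Z_i)}{1-G_n^\star(Z_i)}\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

Infima over $h$ ignore the values at which the denominator vanishes. The set $I$ is compact, nonempty and equal to the closure of its interior. We write $I^\alpha$ for its closed $\alpha$-neighbourhood and $B(x,r)$ for a closed Euclidean ball. The following hypotheses are in force throughout, for some $\alpha>0$ and some integer $s\ge1$.

- **(I)** $C$ is independent of $(X,Y)$, and $F$, $G$ are continuous.
- **(A)** $\psi$ is bounded and vanishes on $(\tau_0,\infty)$, where $\mathbb P(Z_1>\tau_0)>0$.
- **(F.1)** Near $I^\alpha$, $f$ and $m$ are of class $C^s$, $\sigma^2$ is Lipschitz, and $f,\sigma>0$.
- **(K.1)** $K$ is bounded and vanishes outside $B(0,1)$. Moreover $\int K=1$, and $\int u^jK(u)du=0$ for multi-indices with $1\le|j|<s$.
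- **(K.2)** $\int\omega_t(u)du=O(t)$ as $t\to0$, where $\omega_t(u)=\sup_{|w-u|\le t}|K(w)-K(u)|$.
- **(K.3)** Either $K\ge0$, or $\inf_{0<r\le1}r^{-d}\int_{B(0,r)}K>0$.

Lipschitz kernels and radial nonincreasing kernels satisfy (K.2). Condition (K.3) admits higher order kernels such as $\frac{15}{32}(3-10u^2+7u^4)\mathbf 1\{|u|\le1\}$. The leading coefficient of the bias is

$$b(x)=\frac{(-1)^s}{f(x)}\sum_{|j|=s}\frac{\partial^j(mf)(x)-m(x)\partial^jf(x)}{j!}\int u^jK(u)du .$$

- **(F.2)** $\beta:=\sup_I|b|\,(\sigma^2/f)^{s/d}>0$.

Set

$$a_0=\frac1{2s+d},\qquad\gamma_0=da_0,\qquad h_n=\Big(\frac{\log n}n\Big)^{a_0},\qquad\varepsilon_n=h_n^s .$$

The range of bandwidths satisfies the following two conditions.

- **(H.1)** $h''_n\to0$ and $h''_n/h_n\to\infty$.
- **(H.2)** $h'_n/h_n\to0$ and $h'_n=n^{-a+o(1)}$, where $a_0\le a<1/d$.

For $t\ge0$, define

$$\Lambda(t)=\inf_{c>0}\Big\{\beta c^s+\sqrt{2t/c^d}\Big\}=\Big(1+\frac{2s}d\Big)\beta\,c_*(t)^s,\qquad c_*(t)=\Big(\frac{d^2t}{2s^2\beta^2}\Big)^{a_0}.$$

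Put $R_K=\int K^2$. Adding the bias to the bound given by (1.1), and optimising the bandwidth at each point, leads to the error bound $\Lambda(\gamma_0R_K)\varepsilon_n$.

Two further characteristics of $K$ are needed. Write $K_c=c^{-d}K(\cdot/c)$. For a probability measure $\mu$ on $(0,\infty)$, let $K_\mu=\int K_c\,\mu(dc)$ and $M_s(\mu)=\int c^s\mu(dc)$. Let $\mathcal P$ be the set of such measures with finite support. The first characteristic is

$$R_K^\star=\inf\big\{\|K_\mu\|_2^2:\ \mu\in\mathcal P,\ M_s(\mu)=1\big\}\le R_K .$$

It is positive, since (K.3) gives $\int_{B(0,2)}K_\mu\ge\mu((0,2])\ge1/2$ when $M_s(\mu)=1$.

Next, let $W$ be a white noise on $\mathbb R^d$. The process $\zeta(t)=e^{-dt/2}\int K(e^{-t}u)W(du)$ is stationary and Gaussian. The second characteristic is its persistence exponent

$$\theta=\theta_K=-\lim_{T\to\infty}\frac1T\log\mathbb P\Big(\inf_{[0,T]}\zeta>0\Big).$$

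This limit exists and is finite (see Lemma 5.2).

## 3. Main results

**Theorem 3.1.** *Let $K$ be continuous, and set*

$$\gamma=\gamma_0-(\theta_K-d)_+\,(a-a_0).$$

*Then, with probability one,*

$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{s/(2s+d)}\sup_{x\in I}\ \inf_{h\in[h'_n,h''_n]}\big|\widehat m^\star_{n,h}(x)-m(x)\big|=\Lambda(\gamma_+R_K^\star).$$

*If $\gamma<0$, then almost surely $\mathcal E_n([h'_n,h''_n])=0$ for all large $n$.*

For radial unimodal kernels no lower restriction on the bandwidth is needed. Windows containing a single observation are allowed, and $K$ may be discontinuous.

**Theorem 3.2.** *Let $s=2$ and let $K(u)$ be a nonincreasing function of $|u|$. Then, with probability one,*

$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/(d+4)}\sup_{x\in I}\ \inf_{0<h\le h''_n}\big|\widehat m^\star_{n,h}(x)-m(x)\big|=\Lambda(\gamma_0R_K^\star).$$

**Remark 3.1.** The two characteristics act at different scales. Bandwidths of order $h_n$ replace $R_K$ by $R^\star_K$. Smaller bandwidths help when the error changes sign. At a given point the sign persists down to $h'_n$ with probability about $(h'_n/h_n)^\theta$, while a window of size $h_n$ offers $(h_n/h'_n)^d$ candidate points. This explains the transition at $\theta=d$.

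**Remark 3.2.** The proofs use the censoring only through Fact A.1. All results therefore hold for the Nadaraya–Watson estimator with bounded uncensored responses.

## 4. Corollaries-Applications

### 4.1 Optimality of a plug-in rule among all local bandwidths

Consider a bandwidth function such that, almost surely and uniformly on $I$,

$$\widehat H_n(x)\sim c_*(\gamma_0R_K)\,\{\sigma^2(x)/f(x)\}^{1/d}\,h_n . \tag{4.1}$$

Such a function can be computed from the data (see Section 5.5).

**Corollary 4.1.** *Let $s=2$, let $K\ge0$ be continuous, and assume that $t\mapsto K(\sqrt t\,u)$ is convex on $[0,\infty)$ for each $u$. Then $R^\star_K=R_K$, $\theta_K\le d/2$ and, with probability one,*

$$\frac{\sup_{x\in I}|\widehat m^\star_{n,\widehat H_n(x)}(x)-m(x)|}{\inf_{H:I\to[h'_n,h''_n]}\ \sup_{x\in I}|\widehat m^\star_{n,H(x)}(x)-m(x)|}\longrightarrow1 .$$

*If $K$ is also radial, $[h'_n,h''_n]$ may be replaced by $(0,h''_n]$.*

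This covers the Epanechnikov, biweight, triweight and triangular kernels, in radial or product form. It also applies to almost sure confidence bands. A band centred at any $\widehat m^\star_{n,H(x)}(x)$, with $H$ as above, can eventually contain $m$ only if its largest half-width is at least $(1-o(1))\Lambda(\gamma_0R_K)\varepsilon_n$. The choice (4.1) attains this width.

### 4.2 Kernels for which hindsight helps

Let $\Lambda_E$ be the value of $\Lambda(\gamma_0R_K)$ for the Epanechnikov kernel, which is proportional to $(1-|u|^2)_+$.

**Corollary 4.2.** *Let $s=2$ and let $K$ be uniform on $B(0,1)$. Then*

$$R^\star_K=2\Big(\frac{d+2}{d+4}\Big)^{1+d/2}R_K,\qquad\text{and}\qquad\mathcal E_n((0,h''_n])/\varepsilon_n\to\Lambda_E\quad\text{a.s.}$$

*The limit remains $\Lambda_E$ if the infimum at each point is also taken over all bounded radial nonincreasing kernels supported by $B(0,1)$.*

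For $d=1$, hindsight thus multiplies the constant $\Lambda(\gamma_0R_K)$ of the uniform kernel by about $0.971$. Without unimodality the effect can be far larger.

**Corollary 4.3.** *Let $s=2$ and $a>a_0$. Let $K\ge0$ be continuous and vanish on $B(0,q)$, where $2^{-(a-a_0)/(ad)}<q<1$. Then, almost surely for all large $n$, there is a function $H_n:I\to[h'_n,h''_n]$ such that $\widehat m^\star_{n,H_n(x)}(x)=m(x)$ for every $x\in I$.*

## 5. Proofs

Write $L=\log n$ and $N=nh_n^d$, so that $N\varepsilon_n^2=L$. From now on $C$ and $c_0$ denote positive constants which may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$, uniformly in the quantities held fixed. Probability spaces are complete.

### 5.1 Reduction to the uncensored case

The variables $\xi_i=\delta_i\psi(Z_i)/(1-G(Z_i))$ are bounded by a constant $B_0$. By (I), their conditional mean and variance given $X_i=x$ are $m(x)$ and $\sigma^2(x)$. Let $\widehat m_{n,h}$ be the Nadaraya–Watson estimator built on the pairs $(X_i,\xi_i)$, and let $P_0$ be their law. For a random finite configuration of points $(u,\xi)$, and $|y|\le B_0+1$, set

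$$S(x,h,y)=\sum_{(u,\xi)}K\Big(\frac{x-u}h\Big)(\xi-y),\qquad\widetilde S=S-\mathbb ES .$$

We write $S_n$ when the configuration is the sample. Thus $S_n(x,h,y)=(\widehat m_{n,h}(x)-y)\sum_iK((x-X_i)/h)$. By Taylor's formula, uniformly on $I$ as $h\to0$,

$$\mathbb ES_n(x,h,m(x))=nh^{d+s}f(x)\{b(x)+o(1)\}. \tag{5.1}$$

By a *Poisson model* we mean a Poisson process with intensity $n(1+\chi)dP_0$, where $|\chi|\le C\varepsilon_n$ and $\mathbb E\{\chi(X_1,\xi_1)\mid X_1\}=0$. Bernstein's inequality holds for sums over such a process in its usual form.

Finally, put

$$\Phi_x(t)=\inf_{\mu\in\mathcal P}\Big\{|b(x)|M_s(\mu)+\sqrt{2t\sigma^2(x)/f(x)}\,\|K_\mu\|_2\Big\}.$$

Every $\mu\in\mathcal P$ is a dilation of a measure with $M_s=1$. Hence $\Phi_x(t)$ is given by the formula for $\Lambda(tR_K^\star)$, with $\beta$ replaced by $|b(x)|\{\sigma^2(x)/f(x)\}^{s/d}$. In particular it is continuous in $(x,t)$, and

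$$\sup_{x\in I}\Phi_x(t)=\Lambda(tR^\star_K). \tag{5.2}$$

### 5.2 Useful technical results

The first lemma uses only (K.2) and the boundedness and support of $K$.

**Lemma 5.1.** *(i) Fix $A\ge1$. Consider a sample of size $\nu$, or a Poisson model with $\nu=n$. For $z\in I$, $r\le\alpha/(A+1)$ and $t\ge1$,*

$$\mathbb P\Big(\sup|\widetilde S(x,h,y)|>t\sqrt{\nu r^d}+t^2\Big)\le Ce^{-c_0t^2},$$

*the supremum being over $|x-z|\le r$, $r/A\le h\le Ar$ and $|y|\le B_0+1$.*

*(ii) Consider the sample of size $n$ or a Poisson model. Let $\widetilde S^D$ be the centered sum over the points located in a fixed Borel set $D$, of volume $|D|$. Then w.o.p., for all $x,x'\in I$, all $h,h'\in[1/n,\alpha/3]$ and all $y,y'$,*

$$|\widetilde S(x,h,y)-\widetilde S(x',h',y')|\le L^2\big(1+\sqrt{nh^dt}\big)\quad\text{if }\ t:=\frac{|x-x'|}h+\Big|\frac{h'}h-1\Big|+|y-y'|\le\frac12, \tag{5.3}$$

$$|\widetilde S^D(x,h,y)|\le L^2\big(1+\sqrt{n|D|}\big). \tag{5.4}$$

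*Proof.* (i) Let $k$ be the number of points located in $B(z,(A+1)r)$, so that $\mathbb Ek\le C\nu r^d$. Given $k$, these points are i.i.d., with a law $P_1$ whose spatial density is at most $Cr^{-d}$. If $\phi$ is the summand of $S$ and $\alpha_k$ is the empirical process of these points, then

$$\widetilde S=\sqrt k\,\alpha_k(\phi)+(k-\mathbb Ek)P_1\phi .$$

By (K.2), a grid of mesh $\epsilon^2$ in $(x/r,h/r,y)$ provides brackets of $L_2(P_1)$-size $O(\epsilon)$ for the bounded class of functions $\phi$. Fix $\eta\in(0,1)$. By Fact A.2 and Bernstein's inequality, outside probability $Ce^{-c_0t^2}$,

$$\sup_\phi|\alpha_k(\phi)|\le\eta t\qquad\text{and}\qquad|k-\mathbb Ek|\le\eta\big(t\sqrt{\nu r^d}+t^2\big).$$

Then $k\le C(\nu r^d+t^2)$, and the claim follows if $\eta$ is small.

(ii) For fixed parameters, the sums in (5.3) and (5.4) have bounded terms. Their variances are $O(nh^dt)$, by (K.2), and $O(n|D|)$. Bernstein's inequality gives both bounds w.o.p., with $L^2/2$ in place of $L^2$, on a parameter net of mesh $n^{-3}$. Passing to the nearest net point $(x,h,y)$ changes an uncentered sum by at most

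$$C\sum_{(u,\xi)}\big\{\omega_{Cn^{-2}}((x-u)/h)+n^{-3}\big\}.$$

This sum has bounded nonnegative terms and mean $O(1/n)$. It is therefore at most $L^2/10$ at all net points, w.o.p. $\square$

Apply (i) with $t^2=CL$ on polynomially many parameter boxes, both for $K$ and for $|K|$. Observe that $\sum_iK((x-X_i)/h)=S_n(x,h,0)-S_n(x,h,1)$, and use Fact A.1. For any $a'<1/d$ we obtain that, almost surely for large $n$, uniformly in $x\in I$, $h\in[n^{-a'},h''_n]$ and $y$,

$$|\widetilde S_n|\le C\sqrt{nh^dL},\qquad\sum_iK\Big(\frac{x-X_i}h\Big)\sim nh^df(x),\qquad|\widehat m^\star_{n,h}-\widehat m_{n,h}|\le\sqrt{L/n}. \tag{5.5}$$

Here $C$ is nonrandom and does not depend on $a'$. If $K\ge0$, the last bound holds for every $h$. With (5.1) it follows that, uniformly for $x\in I$ and $c$ in a compact subset of $(0,\infty)$,

$$\widehat m^\star_{n,ch_n}(x)-m(x)=b(x)c^s\varepsilon_n+\frac{\widetilde S_n(x,ch_n,m(x))}{Nc^df(x)}+o(\varepsilon_n). \tag{5.6}$$

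In a Poisson model, *redrawing $D$* means replacing the points located in $D$ by an independent copy. The new process has the same law and is independent of the old points in $D$. By (5.4), w.o.p. all its sums differ from the old ones by at most $2L^2(1+\sqrt{n|D|})$.

**Lemma 5.2.** *The exponent $\theta$ exists and is finite. Fix $a'<1/d$ and a real sequence $\ell_n\to0$. In a Poisson model, uniformly over $x\in I$, $|y-m(x)|\le C\varepsilon_n$ and $n^{-a'}\le r_1\le r_2\le h_n$,*

$$\mathbb P\Big(\widetilde S(x,h,y)\ge\ell_n\sqrt{nh^d}\ \text{ for all }h\in[r_1,r_2]\Big)=(r_1/r_2)^\theta\,n^{o(1)}. \tag{5.7}$$

*The same holds for $-\widetilde S$. For the uniform kernel, $\theta=d/2$.*

*Proof.* For $t\ge0$, the covariance of $\zeta$ is

$$\Gamma(t)=e^{-dt/2}\int K(u)K(e^{-t}u)\,du. \tag{5.8}$$

It is integrable. By (K.2), $\Gamma(0)-\Gamma(t)=O(t)$, so the spectral measure has polynomially decaying tails. In polar coordinates,

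$$\int_{\mathbb R}\Gamma=\int_{\mathbb S^{d-1}}\Big(\int_0^\infty K(rw)r^{d/2-1}dr\Big)^2dw .$$

This is positive, because (K.3) gives

$$\int K(u)|u|^{-d/2}du=\frac d2\int_0^\infty r^{-d/2-1}\Big(\int_{B(0,r)}K\Big)dr>0 .$$

Thus Fact A.3 applies. For the uniform kernel, $\zeta$ is an Ornstein–Uhlenbeck process with correlation $e^{-d|t|/2}$. It stays positive on $[0,T]$ with probability $\pi^{-1}\arcsin e^{-dT/2}$, so $\theta=d/2$.

We now couple $\widetilde S$ with $\zeta$. Choose $\eta>0$ with $d(a'+\eta)<1$. Tile $B(x,h_n)$ by cubes $q$ of side $n^{-a'-\eta}$ and centre $u_q$, so that $n|q|$ is a positive power of $n$. Let $T_q$ be the centered sum of $\xi-y$ over $q$, and put $v=f(x)\sigma^2(x)$. The variables $T_q/\sqrt{n|q|v}$ are independent. They have variance $1+O(h_n)$ and bounded moments of every order. By the Berry–Esseen theorem, their Kolmogorov distance to $\mathcal N(0,1)$ is $O(n^{-c_0})$. By the moment bounds, the same holds for the $L_1$ and then the $L_2$ Wasserstein distance, with a smaller $c_0$. On an enlarged space there is therefore a white noise $W$ such that the variables

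$$e_q=T_q/\sqrt{n|q|v}-W(q)/\sqrt{|q|}$$

are independent and centered, have bounded moments of every order, and satisfy $\mathbb Ee_q^2=O(n^{-c_0})$.

Fix $h\in[n^{-a'},h_n]$, write $k_q=K((x-u_q)/h)$, and consider

$$\frac{\widetilde S(x,h,y)}{\sqrt{nh^dv}},\qquad\frac{\sum_qk_qT_q}{\sqrt{nh^dv}},\qquad\frac{\sum_qk_qW(q)}{h^{d/2}},\qquad h^{-d/2}\int K\Big(\frac{x-u}h\Big)W(du).$$

Each consecutive difference is w.o.p. at most a negative power of $n$, for the following reasons.

- The first has variance $O(n^{-\eta})$ by (K.2), and terms of size $O((nh^d)^{-1/2})$. Bernstein's inequality applies.
- The second is $\sum a_qe_q$, with $\sum a_q^2=O(1)$ and $\max|a_q|=O(n^{-\eta d/2})$. Rosenthal's inequality applies with arbitrarily high moments.
- The third is Gaussian, with variance $O(n^{-\eta})$.

These bounds hold simultaneously on a geometric grid of bandwidths with ratio $1+1/n$. The fourth expression, as a function of $\log h$, has the law of $\zeta$. Using (5.3) and Kolmogorov's moment bound for the modulus of continuity of $\zeta$, we conclude that the first and fourth expressions differ by $O(n^{-c_0})$ for all $h\in[n^{-a'},h_n]$, w.o.p.

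Let $T=\log(r_2/r_1)\le L$ and fix $\ell>0$. In the notation of Fact A.3, the probability in (5.7) lies between $p(T,\ell)$ and $p(T,-\ell)$, up to an error smaller than any power of $n$. Moreover $\sup_{T\le L}|\log p(T,\pm\ell)+\theta(\pm\ell)T|=o(L)$. Letting $\ell\to0$ proves (5.7). The case of $-\widetilde S$ is identical. $\square$

We say that $x$ *persists on* $[r_1,r_2]$ when the event in (5.7) occurs. The level $y$ and the deterministic null sequence $\ell_n$ will be clear from the context. The upper bound in (5.7) is trivially valid when $r_1>r_2$.

**Lemma 5.3.** *Let $b_0,v,A>0$ and $\lambda<\inf_{\mu\in\mathcal P}\{b_0M_s(\mu)+v\|K_\mu\|_2\}$. There is a compactly supported Lipschitz function $g$ such that*

$$\|g\|_2<v\qquad\text{and}\qquad\min_{0\le c\le A}\Big\{b_0c^s+\int K(u)g(cu)du\Big\}>\lambda .$$

*Proof.* Suppose not. As $g$ varies, the functions of $c$ in braces form a convex subset of $C[0,A]$. This subset is disjoint from the open convex set $\{\phi:\min\phi>\lambda\}$. The Hahn–Banach theorem gives a probability measure $\mu$ on $[0,A]$ such that

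$$b_0M_s(\mu)+\iint K(u)g(cu)\,du\,\mu(dc)\le\lambda$$

for all compactly supported Lipschitz $g$ with $\|g\|_2<v$. The double integral equals $\mu(\{0\})g(0)+\int gK_\mu$, where $K_\mu=\int_{c>0}K_c\,\mu(dc)\in L_1$. It is a bounded functional of $g$ in the $L_2$ norm. Hence $\mu(\{0\})=0$, $K_\mu\in L_2$, and

$$b_0M_s(\mu)+v\|K_\mu\|_2\le\lambda .$$

We claim that $\int|K_c|\,\mu(dc)\in L_2$. This is clear if $K\ge0$. Otherwise, (K.3) gives, with $r=|u|$,

$$\int|K_c(u)|\,\mu(dc)\le C\int_{c\ge r}c^{-d}\mu(dc)\le Cr^{-d}\int_{B(0,r)}K_\mu .$$

The right side is at most a constant times the Hardy–Littlewood maximal function of $K_\mu$ at $u$. This function lies in $L_2$, which proves the claim.

By dominated convergence, conditioning $\mu$ on $[\epsilon,A]$ changes $M_s(\mu)$ and $\|K_\mu\|_2$ arbitrarily little when $\epsilon$ is small. Since $c\mapsto K_c$ is continuous from $[\epsilon,A]$ to $L_2$, the measure can then be replaced by one with finite support. This contradicts the assumption on $\lambda$. $\square$

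### 5.3 Proof of Theorem 3.1

**Lower bound part.** Since $\sqrt{L/n}=o(\varepsilon_n)$, the lower bound follows from (5.5) and the next proposition. Its proof does not use the continuity of $K$.

**Proposition 5.1.** *Let $\gamma>0$ and $0<\lambda<\Lambda(\gamma R^\star_K)$. For one of the two signs, almost surely for all large $n$, there is an $x\in I$ such that*

$$\pm\{\widehat m_{n,h}(x)-m(x)\}\ge\lambda\varepsilon_n\qquad\text{for all }h\in[h'_n,h''_n].$$

*Proof.* As $\gamma$ is continuous in $a$, we may enlarge the range and assume that $h'_n=n^{-a}$ with $a>a_0$. By (5.2), there are an interior point $x_0$ of $I$ and $\gamma'\in(0,\gamma)$ such that $\lambda<\Phi_{x_0}(\gamma')$. Then $b(x_0)\ne0$. Changing the sign of $\psi$ if necessary, assume $b(x_0)>0$. Put $y_x=m(x)+\lambda\varepsilon_n$. We seek an $x$ such that $S_n(x,h,y_x)\ge0$ for all $h$ in the range.

*Step 1: large bandwidths.* Let $x$ be near $x_0$ and $h=ch_n\in[h_n,h''_n]$. By (5.1) and (5.5), almost surely for large $n$,

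$$\frac{S_n(x,h,y_x)}{nh^df(x)\varepsilon_n}\ge\tfrac12b(x_0)c^s-2\lambda-Cc^{-d/2}.$$

Fix $A\ge1$ such that the right side is positive for $c\ge A$. Only the bandwidths $h\le Ah_n$ remain.

*Step 2: reduction to one window.* Take $g$ from Lemma 5.3, with $b_0=b(x_0)$ and $v^2=2\gamma'\sigma^2(x_0)/f(x_0)$. By continuity, there are $\eta>0$, $\rho\in(0,1/2)$ and a ball $U\subset I$ around $x_0$, on which Step 1 applies, such that

$$b(x)c^s+\int K(u)g(w+cu)du\ge\lambda+3\eta,\qquad\frac{f(x)\|g\|_2^2}{2\sigma^2(x)}\le\gamma'-2\eta \tag{5.9}$$

for all $x\in U$, $|w|\le2\rho$ and $0\le c\le A$.

Choose $A'\ge A+1$ such that $g$ vanishes outside $B(0,A')$. The set $U$ contains at least $c_0h_n^{-d}$ disjoint balls $B(z,A'h_n)$. For each centre $z$, let $\mathcal X=n^{-a}\mathbb Z^d\cap B(z,\rho h_n)$ and

$$E_z=\big\{\text{some }x\in\mathcal X\text{ satisfies }S(x,h,y_x)\ge0\text{ for all }h\in[n^{-a},Ah_n]\big\}.$$

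Let $\mathbb P$ now denote the Poisson model with $\chi=0$. We shall show that, uniformly in $z$,

$$\mathbb P(E_z)\ge h_n^d\,n^{c_0}. \tag{5.10}$$

The events $E_z$ are independent. By (5.10), the probability that none occurs is then smaller than any power of $n$. Fact A.4 and the Borel–Cantelli lemma will complete the proof.

*Step 3: change of measure.* Let $\mathbb Q$ be the Poisson model with

$$\chi(u,\xi)=\varepsilon_n\,g\Big(\frac{z-u}{h_n}\Big)\frac{\xi-m(u)}{\sigma^2(u)} .$$

It has the same spatial intensity as $\mathbb P$, and it adds $\varepsilon_ng((z-u)/h_n)$ to the conditional mean of $\xi$. By (5.1) and (5.9), for large $n$,

$$2\eta\le\frac{\mathbb E_{\mathbb Q}S(x,h,y_x)}{nh^df(x)\varepsilon_n}\le C\qquad(x\in\mathcal X,\ 0<h\le Ah_n). \tag{5.11}$$

Until the end of this proof, sums are centered under $\mathbb Q$. The log-likelihood ratio is $\mathcal L=\log(d\mathbb Q/d\mathbb P)=\sum\log(1+\chi)$. Its terms are $O(\varepsilon_n)$, its variance is $O(L)$, and

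$$\mathbb E_{\mathbb Q}\mathcal L=(1+o(1))\frac n2\int\chi^2dP_0\le(\gamma'-2\eta+o(1))L .$$

Let $\mathcal B(t)$ be the event on which $\mathcal L-\mathbb E_{\mathbb Q}\mathcal L\le tL$ and

$$|\widetilde S(x,h,y_x)|\le t\,nh^df(x)\varepsilon_n\qquad\text{for all }x\in\mathcal X,\ h\in[\rho h_n,Ah_n].$$

Recall that $N\varepsilon_n=\sqrt{NL}$. Bernstein's inequality and Lemma 5.1(i) give

$$\mathbb Q(\mathcal B(\eta/2)^c)\le n^{-c_1}, \tag{5.12}$$

where $c_1>0$ does not depend on the mesh of $\mathcal X$. Set $\mathcal B=\mathcal B(\eta)$ and

$$\mathcal A_x=\big\{S(x,h,y_x)\ge0\text{ for all }h\in[n^{-a},\rho h_n]\big\},\qquad\mathcal N=\sum_{x\in\mathcal X}\mathbf 1_{\mathcal A_x}.$$

By (5.11), $\mathcal B\cap\{\mathcal N>0\}\subset E_z$. On $\mathcal B$ we have $\mathcal L\le\gamma'L$. Therefore

$$\mathbb P(E_z)\ge n^{-\gamma'}\,\mathbb Q(\mathcal B,\ \mathcal N>0)\ge n^{-\gamma'}\,\frac{(\mathbb E_{\mathbb Q}\,\mathcal N\mathbf 1_{\mathcal B})^2}{\mathbb E_{\mathbb Q}\,\mathcal N^2}. \tag{5.13}$$

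*Step 4: the first moment.* Put $p_n=(n^{-a}/h_n)^\theta$. The mean in (5.11) is positive, so Lemma 5.2 gives

$$\mathbb Q(\mathcal A_x)\ge p_n\,n^{-o(1)}. \tag{5.14}$$

Let $\kappa\in(0,a-a_0)$ be small, and put $r_0=h_nn^{-\kappa}$. For $h\le r_0$, (5.11) gives $\mathbb E_{\mathbb Q}S/\sqrt{nh^d}\le C\sqrt L\,n^{-\kappa d/2}\to0$. Thus on $\mathcal A_x$ the point $x$ persists on $[n^{-a},r_0]$. This last event depends only on the points in $B(x,r_0)$.

Redraw that ball. W.o.p., this changes all the sums $\widetilde S$ by $o(\sqrt N)$. By Bernstein's inequality, it changes $\mathcal L$ by at most $1$ w.o.p. Apart from a negligible event, if $\mathcal B$ fails for the old process then $\mathcal B(\eta/2)$ fails for the new one. Independence, Lemma 5.2 and (5.12) yield

$$\mathbb Q(\mathcal A_x\setminus\mathcal B)\le p_n\,n^{\theta\kappa-c_1+o(1)}. \tag{5.15}$$

For $\theta\kappa<c_1$ we conclude that $\mathbb E_{\mathbb Q}\,\mathcal N\mathbf 1_{\mathcal B}\ge(\#\mathcal X)\,p_nn^{-o(1)}$.

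*Step 5: the second moment.* Let $x\ne x'$ in $\mathcal X$ and $r=|x-x'|\le h_n$. Let $D$ be the union of the disjoint balls $B(x,rn^{-\kappa})$ and $B(x',rn^{-\kappa})$. On $\mathcal A_x\cap\mathcal A_{x'}$, both $x$ and $x'$ persist on $[n^{-a},rn^{-\kappa}]$. Apart from a negligible event, $x$ also persists on $[r,r_0]$ after $D$ is redrawn, because $L^2(1+\sqrt{n|D|})=o(\sqrt{nr^d})$. These three events are independent. By Lemma 5.2,

$$\mathbb Q(\mathcal A_x\cap\mathcal A_{x'})\le\Big(\frac{n^{-a}}{rn^{-\kappa}}\Big)^{2\theta}\Big(\frac r{r_0}\Big)^\theta n^{o(1)}=p_n^2\Big(\frac{h_n}r\Big)^\theta n^{3\theta\kappa+o(1)}. \tag{5.16}$$

The final bound also holds for $x=x'$, with $r=n^{-a}$, since $\mathbb Q(\mathcal A_x)\le p_nn^{\theta\kappa+o(1)}$. The proportion of pairs with $r\le2^{-j}h_n$ is $O(2^{-jd})$. Summing over the $O(L)$ dyadic ranges of $r$, we get

$$\mathbb E_{\mathbb Q}\,\mathcal N^2\le(\#\mathcal X)^2p_n^2\,n^{(\theta-d)_+(a-a_0)+3\theta\kappa+o(1)}.$$

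Since $h_n^d=n^{-\gamma_0+o(1)}$, inequality (5.13) becomes

$$\mathbb P(E_z)\ge h_n^d\,n^{\gamma-\gamma'-3\theta\kappa-o(1)}.$$

For $\kappa$ small enough, this is (5.10). $\square$

**Upper bound part.** Fix $\lambda>\Lambda(\gamma_+R^\star_K)$. Choose $\gamma'>\gamma_+$ and $\lambda'<\lambda$ with $\Lambda(\gamma'R_K^\star)<\lambda'$. By (5.2) and compactness, there is a finite subset of $\mathcal P$ which contains, for each $x\in I$, a measure $\mu$ with

$$|b(x)|M_s(\mu)+\sqrt{2\gamma'\sigma^2(x)/f(x)}\,\|K_\mu\|_2<\lambda'. \tag{5.17}$$

For $\mu$ in this subset, put

$$T_{n,\mu}(x)=\frac{\int c^{-d}\,\widetilde S_n(x,ch_n,m(x))\,\mu(dc)}{\sqrt{Nf(x)\sigma^2(x)}\,\|K_\mu\|_2}.$$

This centered sum has variance $1+o(1)$ and terms of size $O(N^{-1/2})$. For the sample, and for the Poisson model with $\chi=0$, Bernstein's inequality gives

$$\mathbb P\big(|T_{n,\mu}(x)|\ge\sqrt{2\gamma'L}\big)\le n^{-\gamma'+o(1)}. \tag{5.18}$$

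*Consequences of a large error.* We work almost surely and for large $n$. Suppose that $|\widehat m^\star_{n,h}(x)-m(x)|>\lambda\varepsilon_n$ for all $h\in[h'_n,h''_n]$. By (5.3) and (5.6), for $h$ of order $h_n$ the error changes by $o(\varepsilon_n)$ when $h$ is multiplied by a factor in $[1,1+1/n]$. It therefore has the same sign at all the bandwidths $ch_n$, $c\in\operatorname{supp}\mu$. Integrating (5.6) and using (5.17), we obtain

$$|T_{n,\mu}(x)|\ge\sqrt{2\gamma'L}+2 . \tag{5.19}$$

If $K$ is continuous, the sign is constant on all of $[h'_n,h''_n]$. Fix a small $\kappa>0$. Then (5.1) and (5.5) give, for one of the two signs,

$$\pm\frac{\widetilde S_n(x,h,m(x))}{\sqrt{nh^d}}\ge-C\sqrt{Lh^d}-C\sqrt{nh^{d+2s}}=-o(1)\qquad\text{for }h'_n\le h\le2h_nn^{-\kappa}. \tag{5.20}$$

*Partitioning.* Let $n_k=k^p$, where the integer $p$ will be chosen last, and let $n_k\le n<n_{k+1}$. Apply Lemma 5.1(i), with $t=L$, to the $O(n^{1-1/p})$ observations with indices in $(n_k,n]$. For any $a'<1/d$, almost surely for large $n$ and uniformly over $x$, $y$ and $h\in[n^{-a'},h''_n]$,

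$$|\widetilde S_n-\widetilde S_{n_k}|\le n^{-c_0}\sqrt{nh^d}.$$

Also $h_n/h_{n_k}=1+O(n^{-1/p})$. By (5.3) and (5.5), we may thus replace $n$ by $n_k$ in (5.19) and (5.20) at the cost of a deterministic $o(1)$. At the same cost we may move $x$ by $n^{-\kappa}$ times the smallest bandwidth in use. It suffices to show that the resulting conditions occur somewhere on a net of $I$ with probability at most $n^{-c_2+o(1)}$, where $c_2>0$ does not depend on $p$. The Borel–Cantelli lemma along $n_k$, with $p>1/c_2$, then concludes.

*The case $\gamma=\gamma_0$.* Use only (5.19), on a net of mesh $h_nn^{-\kappa}$. By (5.18) the probability is at most $n^{\gamma_0+d\kappa-\gamma'+o(1)}$, which suffices for small $\kappa$. The continuity of $K$ is not used here.

*The case $\gamma<\gamma_0$.* Now $\theta>d$, $a>a_0$ and $\gamma=ad-\theta(a-a_0)$. Use a net of mesh $n^{-a}$, and keep (5.20) only on $[n^{-a+\kappa},h_nn^{-\kappa}]$. At a given net point, the two conditions involve only the observations in a ball of radius $O(h_n)$. By Fact A.4, we may pass to the Poisson model at the cost of a constant factor. Redrawing $B(x,h_nn^{-\kappa})$ changes $T_{n,\mu}(x)$ by $o(1)$ w.o.p., and makes the two conditions independent. By Lemma 5.2 and (5.18), the total probability is at most

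$$n^{ad}\;n^{-\theta(a-a_0-2\kappa)}\;n^{-\gamma'+o(1)}=n^{\gamma-\gamma'+2\theta\kappa+o(1)},$$

which again suffices for small $\kappa$. This proves the upper bound.

Finally, let $\gamma<0$. If $\widehat m^\star_{n,h}(x)\ne m(x)$ for all $h\in[h'_n,h''_n]$, then the sign is constant and (5.20) holds. The last computation, without (5.19), gives the bound $n^{\gamma+2\theta\kappa+o(1)}$. So almost surely no such $x$ exists for large $n$. $\square$

### 5.4 Proof of Theorem 3.2

The upper bound is the case $\gamma=\gamma_0$ above, which used only bandwidths of order $h_n$. For the lower bound, we show that Proposition 5.1 holds with $\gamma=\gamma_0$ and with the range $(0,h''_n]$.

Let $S^\circ(x,r)$ be the sum of $\xi-y_x$ over the points located in $B(x,r)$. Keep Steps 1 to 3, with an auxiliary exponent $a$ close to $1/d$. Require all $h\in(0,Ah_n]$ in the definition of $E_z$, and replace $\mathcal A_x$ by

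$$\mathcal A_x=\{S^\circ(x,r)\ge0\text{ for all }0<r\le\rho h_n\}.$$

The kernel $K$ is a positive mixture of indicators of balls centred at $0$. Hence $\mathcal A_x$ implies $S(x,h,y_x)\ge0$ for all $h\le\rho h_n$, and (5.13) remains valid.

The average of $f(u)\{m(u)-m(x)\}$ over the sphere $|u-x|=r$ is $O(r^2)$. For $r\le\rho h_n$ it is thus at most $C\rho^2\varepsilon_n$ in absolute value. By (5.9) with $c=0$, we have $g\ge\lambda+3\eta$ on $B(0,2\rho)$. So if $\rho$ is chosen small enough, $\mathbb E_{\mathbb Q}S^\circ(x,r)$ is nondecreasing on $[0,\rho h_n]$, and at most $Cnr^d\varepsilon_n$. The proofs of (5.15) and (5.16) now apply to $S^\circ$, with the exponent $\theta=d/2$ of the uniform kernel and

$$p_n=(n^{-a}/h_n)^{d/2}=n^{(1-ad)/2}N^{-1/2}.$$

It remains to replace (5.14). The process $S^\circ(x,\cdot)$ has independent increments and nondecreasing mean, so it is a $\mathbb Q$-submartingale on $[0,\rho h_n]$. Given a location in $B(x,\rho h_n)$, the variable $\xi-y_x$ is bounded, has mean $o(1)$, and has variance bounded below. Hence, with probability at least $c_0$, the point nearest to $x$ lies in that ball and has $\xi-y_x\ge c_0$. On this event, apply optional stopping from the distance of that point until $S^\circ$ becomes negative or $r=\rho h_n$. This gives

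$$c_0^2\le\mathbb E_{\mathbb Q}\big\{S^\circ(x,\rho h_n)\mathbf 1_{\mathcal A_x}\big\}.$$

The variable $S^\circ(x,\rho h_n)$ has mean $O(\sqrt{NL})$ and variance $O(N)$. By Bernstein's inequality it is at most $L\sqrt N$ w.o.p. The right side above is therefore at most $L\sqrt N\,\mathbb Q(\mathcal A_x)+o(1)$, and

$$\mathbb Q(\mathcal A_x)\ge p_n\,n^{-(1-ad)/2-o(1)}.$$

The constant $c_1$ depends neither on $a$ nor on $\kappa$. Take $1-ad=\kappa$, with $(d+1)\kappa/2<c_1$. Then (5.15) is negligible compared with $\mathbb Q(\mathcal A_x)$. By (5.13) and (5.16),

$$\mathbb P(E_z)\ge h_n^d\,n^{\gamma_0-\gamma'-(1+3d/2)\kappa-o(1)}.$$

This is (5.10) for small $\kappa$. Since $K\ge0$, the last bound in (5.5) transfers the conclusion to $\widehat m^\star_{n,h}$ for every $h$. $\square$

### 5.5 Proofs of Corollaries 4.1, 4.2 and 4.3

**Proof of Corollary 4.1.** If $M_2(\mu)=1$, Jensen's inequality in the variable $c^2$ gives

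$$\int KK_\mu=\int K(u)\int K(cu)\,\mu(dc)\,du\ge R_K .$$

By the Cauchy–Schwarz inequality $\|K_\mu\|_2^2\ge R_K$, so $R_K^\star=R_K$.

A nonnegative convex function on $[0,\infty)$ with bounded support is nonincreasing. Hence $K(e^{-t}u)\ge K(u)$ for $t\ge0$, and (5.8) gives $\Gamma(t)/\Gamma(0)\ge e^{-dt/2}$. By Slepian's inequality [18], $\theta_K$ is at most the Ornstein–Uhlenbeck exponent $d/2$. Theorem 3.1, or Theorem 3.2 in the radial case, shows that the denominator in the corollary is almost surely equivalent to $\Lambda(\gamma_0R_K)\varepsilon_n$.

For the numerator, fix $A>1$. Repeat the partitioning argument of the case $\gamma=\gamma_0$, with $\mu$ a point mass running through a grid of mesh $n^{-\kappa}$ in $[1/A,A]$. This adds a factor $O(n^\kappa)$ to the union bound. With (5.6), it shows that almost surely, uniformly over $x\in I$ and $c\in[1/A,A]$,

$$\frac{|\widehat m^\star_{n,ch_n}(x)-m(x)|}{\varepsilon_n}\le|b(x)|c^s+\Big\{\frac{2\gamma_0R_K\sigma^2(x)}{c^df(x)}\Big\}^{1/2}+o(1).$$

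For the choice (4.1), the right side is at most $\Lambda(\gamma_0R_K)+o(1)$. The ratio in the corollary is eventually at least $1$, so it tends to $1$. $\square$

To construct $\widehat H_n$, estimate $f$, $mf$ and $(\sigma^2+m^2)f$ by kernel sums of $1$, of the Kaplan–Meier weighted responses, and of their squares. Use a smooth compactly supported kernel and the bandwidth $n^{-a_0/2}$. Lemma 5.1(i) applies to the derivatives of this kernel. With Fact A.1, it shows that all derivatives of order at most $s$ have uniform stochastic error $O(\sqrt L\,n^{-1/4})$ almost surely. By (F.1), the resulting estimates of $f$, $\sigma^2$ and $b$ are uniformly strongly consistent. They may be substituted in $\beta$ and in (4.1).

**Proof of Corollary 4.2.** Let $E(u)=e_0(r^2-|u|^2)_+$ be the Epanechnikov density with $r^2=(d+4)/(d+2)$. It has the same second moment as $K$, and so does $K_\mu$ when $M_2(\mu)=1$. We use the classical optimality property of $E$ [9]:

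$$\int K_\mu E\ge e_0\int K_\mu(u)(r^2-|u|^2)du=\int E^2 .$$

Thus $\|K_\mu\|_2\ge\|E\|_2$. Conversely, $E$ is a mixture of the $K_c$, $0<c\le r$. It is approximated by finite mixtures as in Lemma 5.3, and a dilation tending to $1$ restores $M_2=1$. Therefore

$$R^\star_K=\|E\|_2^2=\frac{2(d+2)}{(d+4)\,r^d}\,R_K .$$

The radial kernels $K$ and $E$ have the same function $b$. Also, the constant $\Lambda(\gamma_0R_K)$ is unchanged when a kernel is dilated. So the limit in Theorem 3.2 is $\Lambda_E$.

An estimator with a radial nonincreasing kernel and bandwidth $h$ is a convex combination of uniform kernel estimators with bandwidths at most $h$. At the point constructed in Section 5.4, the errors of all the latter have the same sign and are at least $(\lambda-o(1))\varepsilon_n$ in absolute value. The same is true of their convex combinations, which proves the last assertion. $\square$

**Proof of Corollary 4.3.** The variables $\zeta(j\log(1/q))$, $j\ge0$, involve the white noise on disjoint annuli. They are therefore independent, and

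$$\theta_K\ge\frac{\log2}{\log(1/q)}>\frac{ad}{a-a_0}>d .$$

Hence $\gamma=ad-\theta_K(a-a_0)<0$, and Theorem 3.1 applies. The infimum over $h$ is attained by continuity. $\square$

## Appendix

**Fact A.1** (Földes and Rejtő [11]). *Under (I) and (A), $\sup_{t\le\tau_0}|G^\star_n(t)-G(t)|=O(\sqrt{\log\log n/n})$ almost surely.*

**Fact A.2** ([20], Theorem 2.14.9). *Consider a class of measurable functions with values in $[0,1]$, whose $L_2(P)$ bracketing numbers are at most $(A/\epsilon)^V$ for $0<\epsilon<A$. The empirical process $\alpha_k$ of an i.i.d. sample from $P$ satisfies*

$$\mathbb P^*\Big(\sup_\phi|\alpha_k(\phi)|>t\Big)\le C(A,V)\,t^Ve^{-2t^2}\qquad(k\ge1,\ t\ge1).$$

**Fact A.3** (Feldheim, Feldheim and Mukherjee [10], Theorems 1 and 4). *Let $\zeta$ be a centered stationary Gaussian process whose spectral density $\varphi$ is continuous and positive at $0$, with $\int\log^2(2+|w|)\varphi(w)dw<\infty$. Put $p(T,\ell)=\mathbb P(\inf_{[0,T]}\zeta>\ell)$. Then $\theta(\ell)=-\lim_{T\to\infty}T^{-1}\log p(T,\ell)$ exists and is finite for every real $\ell$, and it is continuous in $\ell$.*

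**Fact A.4** (Poissonization). *The probability of an event for the sample of size $n$ is at most $C\sqrt n$ times its probability for the Poisson process with intensity $nP_0$. If the event depends only on the points in a set of $P_0$-measure $\pi\le1/2$, the factor $C\sqrt n$ may be replaced by $C$.*

Indeed, the sample is the Poisson process conditioned to have $n$ points, and this event has probability of order $n^{-1/2}$. In the second case, when the set contains $j$ points, the likelihood ratio is $\mathbb P(\mathrm{Poi}(n(1-\pi))=n-j)/\mathbb P(\mathrm{Poi}(n)=n)\le C$.
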